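# A Short Proof of Bounded Relative Error for Importance Sampling of Tail Events

Claude

*Autonomous unpublished manuscript*

## Abstract

McLeish showed that tilting a density by a non-decreasing statistic which, up to an additive constant, is of the order of $F-1$ in the right tail gives bounded relative error for tail probabilities. We prove this with a single integral, by showing that the estimator never exceeds a fixed multiple of the probability being estimated. We also recover his limiting constants, and prove his results for regularly varying densities without Karamata's theorems.

**Keywords:** rare event simulation, importance sampling, relative error, exponential family, regular variation.

## 1 Introduction

Let $X$ have density $f$, distribution function $F$ and survivor function $\bar F=1-F$, and let $x_F\le\infty$ be the right endpoint of its distribution. The quantity to be estimated is $p_t=\bar F(t)$, for $t<x_F$ close to $x_F$. Given a statistic $T$, importance sampling (IS) draws from a member of the exponential family

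$$f_\theta(x)=\frac{e^{\theta T(x)}f(x)}{m(\theta)},\qquad m(\theta)=E\,e^{\theta T(X)},\tag{1}$$

and averages $n$ independent copies of the unbiased estimator

$$\hat p_t=\frac{f(X)}{f_\theta(X)}\,I(X>t),\qquad X\sim f_\theta .\tag{2}$$

We write $E$ for expectation under $f$ and $E_\theta$ for expectation under the IS density. General accounts of the method can be found in Asmussen and Glynn (2007).

The usual choice $T(x)=x$ has unbounded relative error even for exponential and normal tails; see McLeish (2010), and Li, Reimann, Schorlepp and Stadler (2026) for the multivariate Gaussian case. The main result of McLeish (2010), his Proposition 2, is that the relative error is bounded when $T$ is non-decreasing and $a-T$ is of the order of $\bar F$ in the tail, for some constant $a$. (Our numbering of his results follows the preprint of July 13, 2008.) His proof is elementary. It normalizes $T$, writes the second moment as a product of two integrals and estimates each, splitting one of them into a main term and an asymptotically negligible remainder. His Propositions 4 and 5, for regularly varying densities, rest on Karamata's integral theorem.

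In this paper we observe that monotonicity extends the lower bound on $a-T$ from the tail to the whole line. One integral then bounds $m(\theta)$ for all $\theta>0$, and this bounds the estimator (2) itself. There is no second integral, no splitting and no passage to a limit, and the conclusion is stronger. For regularly varying densities we replace Karamata's theorem by Fatou's lemma and a geometric series, and handle both cases in one argument.

The ingredients are familiar. Bounding the likelihood ratio on the rare event goes back at least to Siegmund (1976). The closest earlier argument we know is McLeish's own Lemma 4, which also replaces the weight by its supremum. That lemma assumes a bound on the distribution function of $a-T(X)$ near zero and converts it into an asymptotic bound on the Laplace transform. Inequality (9) below takes the place of both the verification of that assumption and the conversion. The reduction to a uniform variable is used by McLeish as well. The two devices in our Lemma 1 occur in textbook treatments of regular variation, such as Feller (1971, Chapter VIII) and Resnick (1987, Chapter 0). No result from these sources is used in the proofs.

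## 2 Bounded Weights and Bounded Relative Error

**Definition 1.** The *relative error* $RE$ of the average of $n$ copies of (2) is its standard deviation divided by $p_t$, so that

$$n\,RE^2=\frac{E_\theta\,\hat p_t^{\,2}}{p_t^2}-1 .$$

A family of IS densities has *bounded relative error* if, for some choice of parameters $\theta=\theta_t$, $RE$ stays bounded as $t\uparrow x_F$.

It is convenient to work with $S=a-T$. The constant $a$ cancels from (1), and the IS weight is

$$\frac{f(x)}{f_\theta(x)}=e^{\theta S(x)}\,E\,e^{-\theta S(X)}.\tag{3}$$

The simplest case already shows how the two factors are controlled.

**Example 1. (Uniform distribution)** Let $f=1$ on $(0,1)$ and $S(x)=1-x$, and take $\theta=1/p_t$. The first factor in (3) is at most $e$ when $x>t$. The second is $\int_0^1e^{-\theta u}du\le p_t$. Thus $\hat p_t\le e\,p_t$, whatever value is drawn.

**Notation.** We write $A\asymp B$ if $A/B$ is eventually bounded above and below by positive constants, and $A\sim B$ if $A/B\to1$. Limits are taken as the argument increases to $x_F$. The statistic $T$ need only be defined on an interval that carries the distribution, and inequalities are understood on that interval.

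McLeish's hypothesis $T-a\asymp F-1$ says that there are $x_0<x_F$ and $0<c_1\le c_0<\infty$ with

$$c_1\bar F(x)\le a-T(x)\le c_0\bar F(x)\qquad\text{for }x_0\le x<x_F.\tag{4}$$

**Proposition 1.** *Let $T$ be non-decreasing and satisfy (4). For any $k>0$ and $x_0\le t<x_F$, the estimator (2) with $\theta=k/p_t$ satisfies*

$$0\le\hat p_t\le K p_t,\qquad\text{where } K=\frac{e^{kc_0}}{k\,c_1\bar F(x_0)} .$$

*Consequently $RE\le\sqrt{(K-1)/n}$, and the family (1) has bounded relative error.*

The proofs of this and the following results are in the appendix. The best constant in Proposition 1 is $K=ec_0/(c_1\bar F(x_0))$, attained at $k=1/c_0$. For $t<x_0$ the choice $\theta=0$ gives $nRE^2\le1/\bar F(x_0)-1$, so the relative error is bounded over all thresholds $t<x_F$.

Because the bound holds for every draw, it controls more than the variance. For $t\ge x_0$ and every $r\ge1$ we have $E_\theta\,\hat p_t^{\,r}\le K^{r-1}p_t^r$. Likewise the Rényi divergence of any order, of the zero-variance density $f(x)I(x>t)/p_t$ from $f_\theta$, is at most $\ln K$.

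A change of scale gives the limiting constants. Part (a) below is the bound obtained in McLeish's proof, and part (b) is his Corollary 1.

**Corollary 1.** *Let $T$ be non-decreasing and let $0<k<\infty$.*

*(a) If (4) holds and $\theta_tp_t\to k$, then*

$$\limsup_{t\uparrow x_F}\,nRE^2\le\frac{e^{kc_0}-1}{k^2c_0c_1}-1 .$$

*(b) If $a-T\sim c\bar F$ with $c>0$, and $\theta_tp_t\to k/c$, then $nRE^2\to(e^k-1)/k^2-1$. The limit is smallest at the positive root $k\approx1.5936$ of $k=2(1-e^{-k})$, where the limiting relative error is approximately $0.738\,n^{-1/2}$.*

When $f$ is regularly varying, the IS family can be chosen with much less knowledge of the tail.

**Definition 2.** A measurable function $g$, positive on some interval $(0,\delta)$, is *regularly varying at $0$ with index $\beta$* if $g(\lambda u)/g(u)\to\lambda^\beta$ as $u\downarrow0$, for each $\lambda>0$. Regular variation at $\infty$ is defined by the same limit as $u\to\infty$. For finite $x_F$, we call $f$ regularly varying at $x_F^-$ if $u\mapsto f(x_F-u)$ is regularly varying at $0$.

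For a smooth function $S$ decreasing to $0$ on $[0,x_F)$, consider the densities

$$q_\theta(x)=\frac{e^{-\theta S(x)}|S'(x)|}{M(\theta)},\quad 0\le x<x_F,\qquad M(\theta)=\int_0^{S(0)}e^{-\theta u}du\le\frac1\theta .\tag{5}$$

With $q_\theta$ in place of $f_\theta$, the estimator (2) is still unbiased for $t\ge0$. The next two statements are McLeish's Propositions 4 and 5.

**Proposition 2 (Weibull case).** *Let $0<x_F<\infty$, and let $f$ be regularly varying at $x_F^-$ with index $\rho-1$, where $\rho>0$. Take $S(x)=(x_F-x)^\zeta$ with $0<\zeta<2\rho$. Then (5) gives bounded relative error for any choice $\theta_t\asymp1/S(t)$.*

**Proposition 3 (Fréchet case).** *Let $f$ be regularly varying at $\infty$ with index $\rho-1$, where $\rho<0$. Take $S(x)=(1+x)^{-\zeta}$ with $0<\zeta<2|\rho|$. Then (5) gives bounded relative error for any choice $\theta_t\asymp1/S(t)$.*

A pointwise bound cannot prove these in full. For $f(x)=\rho(1-x)^{\rho-1}$ on $(0,1)$, the weight $f/q_\theta$ is of order $(1-x)^{\rho-\zeta}$ near $1$, and so is unbounded when $\zeta>\rho$. The variance becomes infinite only when $\zeta\ge2\rho$. What is needed instead is the following reverse form of the Cauchy–Schwarz inequality.

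**Lemma 1.** *Let $g$ be integrable near $0$ and regularly varying at $0$ with index $\gamma-1$, where $\gamma>1/2$. Then there is a constant $C$ such that, for all sufficiently small $s>0$,*

$$s\int_0^sg(u)^2\,du\le C\left(\int_0^sg(u)\,du\right)^2.\tag{6}$$

## 3 Examples

We illustrate with two problems considered by McLeish. In both, the pointwise bound gives an explicit guarantee at finite thresholds.

**Example 2. (Normal distribution)** Let $f=\varphi$ be the standard normal density, and put $T(x)=-\varphi(y)/y$ with $y=\max(x,1)$. Then $T$ is non-decreasing, and the usual bounds on Mills' ratio give

$$\bar F(x)\le-T(x)\le(1+x^{-2})\bar F(x),\qquad x\ge1 .$$

So (4) holds with $a=0$, $x_0=1$, $c_1=1$ and $c_0=2$. With $\theta=1/(2p_t)$, Proposition 1 gives $\hat p_t\le 2e\,p_t/\bar F(1)<35\,p_t$ for all $t\ge1$. With $\theta=1.5936/p_t$, Corollary 1(b) gives a limiting relative error of about $0.738\,n^{-1/2}$.

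**Example 3. (Sums of Pareto variables)** Let $X_1,\dots,X_d$ be independent with survivor function $S(x)=(1+x)^{-\beta}$ on $x\ge0$, where $\beta>0$. Let $Y$ be their maximum. To estimate the probability of $A=\{X_1+\dots+X_d>t\}$, $t>0$, tilt the joint density by $e^{-\theta S(Y)}$.

The survivor function of $Y$ is continuous and at most $dS$, so $Ee^{-\theta S(Y)}\le\int_0^1e^{-\theta u/d}du\le d/\theta$. On $A$ we have $Y>t/d$. With $\theta=1/S(t/d)$, the weight on $A$ is therefore at most

$$e\,d\,S(t/d)\le e\,d^{1+\beta}S(t)\le e\,d^{1+\beta}P(A).$$

Hence $nRE^2\le e\,d^{1+\beta}-1$ for every $t>0$, although $A$ is not a tail event of $Y$.

## 4 Conclusion

For a non-decreasing statistic satisfying (4), bounded relative error follows from bounded weights. At $\theta=k/p_t$, the lower bound in (4) keeps the normalizing constant below a multiple of $p_t$, and the upper bound keeps the exponential factor below a constant on the rare event. For the regularly varying densities of Propositions 2 and 3 the weights may be unbounded, and the one additional fact required is (6).

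## References

Asmussen, S. and Glynn, P. W. (2007). *Stochastic Simulation: Algorithms and Analysis.* Springer, New York.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

McLeish, D. L. (2010). Bounded relative error importance sampling and rare event simulation. *ASTIN Bulletin* 40(1). Preprint dated July 13, 2008.

Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes.* Springer, New York.

Siegmund, D. (1976). Importance sampling in the Monte Carlo study of sequential tests. *Annals of Statistics* 4, 673–684.

## 5 Appendix

**Proof of Proposition 1.** Put $S=a-T$ and $b=c_1\bar F(x_0)$. By (4),

$$S(x)\le c_0p_t\qquad\text{for }t<x<x_F,\tag{7}$$

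$$S(x)\ge b\bar F(x)\qquad\text{for all }x<x_F.\tag{8}$$

In (8) we used $b\le c_1$ for $x\ge x_0$, and $S(x)\ge S(x_0)\ge b$ for $x<x_0$. Since $\bar F(X)$ is uniform on $(0,1)$,

$$E\,e^{-\theta S(X)}\le\int_0^1e^{-\theta bu}\,du\le\frac1{\theta b}.\tag{9}$$

Substituting (7) and (9) in (3), with $\theta=k/p_t$, gives $\hat p_t\le e^{kc_0}p_t/(kb)=Kp_t$. Hence $E_\theta\,\hat p_t^{\,2}\le Kp_t\,E_\theta\,\hat p_t=Kp_t^2$. ∎

**Proof of Corollary 1.** In case (b), condition (4) holds for some constants, so (8) is available in both cases. For $0<u<1$ let $x(u)=\inf\{x:\bar F(x)\le u\}$ and $\sigma(u)=S(x(u))$. If $U$ is uniform, then $x(U)$ has density $f$. Also $\bar F(x(u))=u$, and $x(u)>t$ exactly when $u<p_t$. Therefore $\sigma(u)\ge bu$ for all $u$, and $c_1u\le\sigma(u)\le c_0u$ for $u<\bar F(x_0)$.

Write $p=p_t$ and $k_t=\theta_tp$. By (3), $E_\theta\,\hat p_t^{\,2}=E[e^{-\theta S(X)}]\,E[e^{\theta S(X)}I(X>t)]$. The substitution $u=pv$ in both factors gives

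$$1+nRE^2=\int_0^{1/p}e^{-k_t\sigma(pv)/p}\,dv\;\int_0^1e^{k_t\sigma(pv)/p}\,dv .$$

Let $\kappa=\lim k_t$. For $t$ near $x_F$, the two integrands are dominated by the integrable functions $e^{-\kappa bv/2}$ on $(0,\infty)$ and $e^{2\kappa c_0v}$ on $(0,1)$.

In case (a), $\kappa=k$, and for each fixed $v$ the quantity $\sigma(pv)/p$ eventually lies in $[c_1v,c_0v]$. By the reverse Fatou lemma, the upper limits of the two integrals are at most $1/(kc_1)$ and $(e^{kc_0}-1)/(kc_0)$.

In case (b), $k_t\sigma(pv)/p\to kv$. By dominated convergence the integrals tend to $1/k$ and $(e^k-1)/k$. Their product is strictly convex in $k>0$, as its series expansion shows, and its derivative vanishes when $k=2(1-e^{-k})$. ∎

**Proof of Lemma 1.** Let $G(u)=\int_0^ug$. By Fatou's lemma, applied along any sequence $u\downarrow0$,

$$\liminf_{u\downarrow0}\frac{G(u)}{u\,g(u)}=\liminf_{u\downarrow0}\int_0^1\frac{g(\lambda u)}{g(u)}\,d\lambda\ge\int_0^1\lambda^{\gamma-1}d\lambda=\frac1\gamma .$$

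Moreover $g(u/2)^2/(2g(u)^2)\to2^{1-2\gamma}<1$. So there are $s_0>0$ and $r<1$ such that

$$g(u)\le\frac{2\gamma\,G(u)}{u}\quad\text{and}\quad\tfrac12\,g(u/2)^2\le r\,g(u)^2\qquad\text{for }0<u\le s_0 .$$

For $s\le s_0$ put $J(s)=\int_{s/2}^sg^2$. The first inequality gives

$$J(s)\le4\gamma^2G(s)^2\int_{s/2}^su^{-2}du=\frac{4\gamma^2G(s)^2}{s},$$

and the second gives $J(s/2)=\frac12\int_{s/2}^sg(u/2)^2du\le rJ(s)$. Hence

$$\int_0^sg^2=\sum_{j\ge0}J(2^{-j}s)\le\frac{J(s)}{1-r}\le\frac{4\gamma^2}{1-r}\,\frac{G(s)^2}{s}.\qquad∎$$

**Proof of Propositions 2 and 3.** Let $u(x)=(x_F-x)^\zeta$ in the Weibull case and $u(x)=x^{-\zeta}$ in the Fréchet case. For $x$ near $x_F$, we have in both cases

$$S(x)\le u(x),\qquad|u'(x)|\le2^{\zeta+1}|S'(x)| .\tag{10}$$

Define $g$ near $0$ by $g(u(x))=f(x)/|u'(x)|$. In the two cases respectively,

$$g(v)=\zeta^{-1}v^{1/\zeta-1}f(x_F-v^{1/\zeta}),\qquad g(v)=\zeta^{-1}v^{-1/\zeta-1}f(v^{-1/\zeta}).$$

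Directly from Definition 2, $g$ is regularly varying at $0$ with index $\gamma-1$, where $\gamma=|\rho|/\zeta>1/2$. With $s=u(t)$, a change of variables gives

$$\int_0^sg=p_t,\qquad\int_0^sg^2=\int_t^{x_F}\frac{f(x)^2}{|u'(x)|}\,dx .$$

For $t$ near $x_F$, it follows from (5), the monotonicity of $S$, (10) and (6) that

$$E_\theta\,\hat p_t^{\,2}=M(\theta)\int_t^{x_F}\frac{e^{\theta S(x)}f(x)^2}{|S'(x)|}\,dx\le\frac{e^{\theta S(t)}}{\theta S(t)}\;2^{\zeta+1}\,s\int_0^sg^2\le2^{\zeta+1}C\,\frac{e^{\theta S(t)}}{\theta S(t)}\;p_t^2 .$$

The coefficient of $p_t^2$ is bounded whenever $\theta_tS(t)\asymp1$. ∎
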